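\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{How far is quantum tomography from classical tomography?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homodyne data are projections of a ``density'' which may be negative. We ask
how far their distribution can be from the projections of a true probability
distribution. With any $k$ equally likely phases the supremum of the
Kullback--Leibler divergence is exactly $\log(k/2)$. For states with at most
$N$ photons it is of order $\log N$ under the best choice of phases, but at
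most $\log\log N+O(1)$ when the phase is uniform.
\end{abstract}

\section{Introduction}

Wigner already knew that his phase space density can be negative, and a dip
below zero in a reconstructed Wigner function has become the customary
evidence that a light source is non-classical. Yet the detector never sees
the dip. It records a phase $\Phi$ and a real number $X$, and these have an
ordinary probability distribution.

Gill and Gu\c{t}\u{a} \cite{GG} introduce this experiment by way of a
classical one, in which $X$ is the projection of a random point of the plane
on the direction $\Phi$. The quantum experiment is obtained on replacing the
density of the point by a Wigner function. They go on to estimate the state,
using sieves of states with at most $N$ photons. But their description also
puts two statistical models on one sample space, and so raises another
question. How far from the classical model can a member of the sieve be? In
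other words, how much evidence of negativity can one observation carry?

The answer turns on a detail which looks harmless, the distribution of the
phase. Suppose first that it is uniform, as in \cite{GG}. We show that every
state with at most $N$ photons is imitated by an explicit mixture of coherent
states, up to a $\chi^2$-divergence of $O(\log N)$. One observation then
carries at most $\log\log N+O(1)$ units of Kullback--Leibler information
against the classical model.

Suppose next that the phase takes $k$ equally likely values. Any two
projections can be reproduced classically, which limits the information to
$\log(k/2)$. We show that this limit is exact, whatever the phases. There are
a state and $k$ conditions, one for each phase, such that the state satisfies
each with probability close to one, while no point of the plane satisfies
three. For suitable phases this can be done with a number of photons
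polynomial in $k$, so the largest information in the sieve is of order
$\log N$. Thus a single observation can refute the classical model at level
$\alpha$ with $\alpha^{-O(1)}$ photons, whereas a uniform phase requires at
least $e^{c/\alpha}$.

Particular tests of the classical model have been studied before, for example
in \cite{Fresta}. The closest to ours is that of Tsirelson \cite{Tsirelson},
which uses three phases and takes half-lines as conditions. Its classical
success probability is at most $2/3$, and Zaw and Scarani \cite{Zaw} place
its best quantum success probability between $0.709$ and $0.731$. Our
conditions rest on a sign in the Weyl relations. This is the device of Mermin
\cite{Mermin} and, for position and momentum, of Clifton \cite{Clifton}. For
three phases it is realized by the grid states of Gottesman, Kitaev and
Preskill \cite{GKP}. What we add is a way of imposing it on all triples of
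phases at once.

There is also a connection with harmonic analysis. To ask that a constant
multiple of a classical density should dominate the quantum one is, by
duality, a form of the Mizohata--Takeuchi conjecture; see \cite{BGNO} for its
formulation with Wigner functions. Cairo \cite{Cairo} disproved the
conjecture, arithmetic counterexamples for the Schr\"odinger equation are
given in \cite{BKNO}, and failure by a power is proved in \cite{CGKOZZ} with
the help of totally real number fields. We owe the idea of using number
fields of large degree to that circle of work, see also \cite{BSSZ}. Failure
of the conjecture says that a ratio of two expectations is large. Both may be
tiny, so it does not by itself separate the two models in total variation or
in Kullback--Leibler divergence. For that we need an event which carries
almost all of the quantum probability. In the positive direction, Carbery,
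Iliopoulou and Wang \cite{CIW} prove a substitute for the conjecture in terms
of $L_{3/2}$-norms of the weight, losing an arbitrarily small power of the
scale. Our result for uniform phases is a substitute in terms of $L_2$-norms
which loses only $\sqrt{\log N}$. It is related to the $L_4$ orthogonality
argument of \cite{Fefferman}.

Section 2 describes the two models. Section 3 treats the uniform phase, for
which we prove an upper bound only. Section 4 treats finitely many phases and
closes with some open questions.

\section{Quantum and classical models}

Let $\mathbf Q,\mathbf P$ be position and momentum on $L_2(\R)$, with
$[\mathbf Q,\mathbf P]=i$, and let
$\mathbf N=(\mathbf Q^2+\mathbf P^2-1)/2$ be the photon number. The sieve
$\mathcal Q_N$ consists of the density matrices supported on the subspace
$\mathcal H_N$ where $\mathbf N\le N$. We always take $N\geq2$. Both
$\mathbf Q$ and $\mathbf P$ map $\mathcal H_N$ into $\mathcal H_{N+1}$ with
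norm at most $\sqrt{2N+1}$. The letters $C,c$ denote positive absolute
constants, and $g_t$ is the centred normal density with variance $t$.

In the state $\rho$ the quadrature
$\mathbf X_\phi=\cos\phi\,\mathbf Q+\sin\phi\,\mathbf P$ has a density
$p_\rho(\cdot,\phi)$, which for a unit vector $\psi$ is
$|e^{-i\phi\mathbf N}\psi|^2$. The Weyl operators
$\mathbf U(v)=e^{i(v_1\mathbf Q+v_2\mathbf P)}$ satisfy
\begin{equation}\label{weyl}
\mathbf U(v)\mathbf U(w)=e^{-i\omega(v,w)/2}\,\mathbf U(v+w),\qquad
\omega(v,w)=v_1w_2-v_2w_1 .
\end{equation}
The Wigner function $W_\tau$ of a trace-class operator has characteristic
function $\Tr(\tau\mathbf U(v))$, and
\begin{equation}\label{moyal}
2\pi\|W_\tau\|_2^2=\Tr(\tau^*\tau).
\end{equation}
Write $e_\phi=(\cos\phi,\sin\phi)$, and let $RW(x,\phi)$ be the integral of
$W$ over the line $y\cdot e_\phi=x$. For $\rho\in\mathcal Q_N$ the function
$W_\rho$ is a polynomial times a Gaussian and $p_\rho=RW_\rho$. For every
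state the Husimi function $W_\rho*(g_{1/2}\otimes g_{1/2})$ is a probability
density, with projections $p_\rho*g_{1/2}$. Convolutions and derivatives of
functions of $(x,\phi)$ are taken in $x$. For this background we refer to
\cite{Folland,Holevo}.

A {\it design} is a distribution $\nu$ on $[0,\pi)$ for the phase. Quantum
data have the law $P_\rho^\nu=p_\rho(x,\phi)\,dx\,\nu(d\phi)$. Classical data
have the law $L_\mu^\nu$ of $(Y\cdot e_\Phi,\Phi)$, where $Y$ is independent
of $\Phi$ and has an arbitrary distribution $\mu$ on $\R^2$. We study
\[
\mathcal K_\nu(\rho)=\inf_\mu\int\log\frac{dP_\rho^\nu}{dL_\mu^\nu}\,
dP_\rho^\nu,\qquad
\mathcal T_\nu(\rho)=\inf_\mu\sup_A|P_\rho^\nu(A)-L_\mu^\nu(A)|,
\]
the divergence being infinite in the absence of absolute continuity. Lower
bounds come from tests. Suppose that $L_\mu^\nu(A)\le\alpha$ for all $\mu$,
while $P^\nu_\rho(A)\ge1-\epsilon\geq1/2$. Reducing the data to the indicator
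of $A$ gives
\begin{equation}\label{test}
\mathcal K_\nu(\rho)\ge(1-\epsilon)\log\frac1\alpha-H(\epsilon),\qquad
\mathcal T_\nu(\rho)\ge1-\epsilon-\alpha,
\end{equation}
where $H$ is the binary entropy. There are two elementary upper bounds.

\begin{proposition}\label{easy}
{\rm(i)} If $\nu$ is uniform on $k\geq 2$ phases, then
$\mathcal K_\nu(\rho)\le\log(k/2)$ and $\mathcal T_\nu(\rho)\le1-2/k$ for
every state.

{\rm(ii)} For $\rho\in\mathcal Q_N$ there is a $\mu$ such that
$P_\rho^\nu\le C\sqrt N L_\mu^\nu$ for every design. In particular
$\mathcal K_\nu(\rho)\le\frac12\log N+C$.
\end{proposition}

\begin{proof}
(i) Choose two of the phases at random, and let the two corresponding
projections of $Y$ be independent with their quantum distributions. This
defines a $\mu$ with $L_\mu^\nu\ge(2/k)P_\rho^\nu$.

(ii) Take $\mu$ proportional to $|W_\rho|$, so that
$P_\rho^\nu\le\|W_\rho\|_1L_\mu^\nu$. By the Cauchy--Schwarz inequality,
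$\|W_\rho\|_1\le\sqrt{\pi N}\,\|(1+|y|^2/N)W_\rho\|_2$. Now $y_1^2W_\rho$ is
the Wigner function of
$(\mathbf Q^2\rho+2\mathbf Q\rho\mathbf Q+\rho\mathbf Q^2)/4$, so by
(\ref{moyal}) its $L_2$-norm is at most $CN$. The same holds for
$y_2^2W_\rho$.
\end{proof}

\section{Uniformly distributed phase}

In this section $\iint$ denotes integration over $\R\times[0,\pi)$ with
respect to $dx\,d\phi/\pi$. Let $\kappa(x)=1/(\pi(1+x^2))$. It is the
projection, in every direction, of the planar Cauchy law with characteristic
function $e^{-|v|}$. Given $\rho$, draw a point from its Husimi function, add
an independent planar Cauchy variable, and prepare the coherent state centred
at the result. Call this mixture $\rho^{\rm cl}$. Its Wigner function is a
probability density, so its data belong to the classical model, and
\[
p_{\rho^{\rm cl}}=p_\rho*\kappa*g_1 .
\]

We abbreviate $p=p_\rho$, $p_t=p*g_t$ and $q=p*\kappa$. The inequality
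$1+(x\pm y)^2\le2(1+x^2)(1+y^2)$ and Jensen's inequality show that for any
probability density $f$ with second moment $v$,
\begin{equation}\label{cauchy}
\frac{\kappa}{2(1+v)}\le f*\kappa\le2(1+v)\kappa .
\end{equation}
Thus $q$ may stand in for $p_{\rho^{\rm cl}}$. We shall remove the smoothing
from $p_t$ gradually, and show that each halving of $t$ costs only a bounded
amount in $\iint p_t^2/q$. The quantum input is that a slightly smoothed
Wigner function, seen through a wide enough window, is again the Wigner
function of a positive operator.

\begin{lemma}\label{window}
Let $a,b,A,B>0$ satisfy $AB\geq1$, $Ab\geq1$ and $aB\ge1$. For
$\rho\in\mathcal Q_N$ put $V=W_\rho*(g_a\otimes g_b)$ and
$\gamma=g_A\otimes g_B$. Then for every $z\in\R^2$,
\[
\|V\,\gamma(\cdot-z)\|_2\le(2\pi)^{-1/2}\,(V*\gamma)(z).
\]
\end{lemma}

\begin{proof}
We use the criterion for Gaussian states \cite[Chapter V]{Holevo}. Let
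$\mathbf R_j$ be a basis of the real linear span of the canonical operators
of several modes. A normal density, with covariance matrix $\Sigma$ in the
corresponding coordinates, is the Wigner function of a state if and only if
the matrix $\Sigma_{jl}+\frac12[\mathbf R_j,\mathbf R_l]$ is positive
semidefinite. Apply this to
\[
G(y,y')=\gamma(y-z)\,g_a(y_1-y_1')\,g_b(y_2+y_2')
\]
with the basis
$\mathbf Q,\ \mathbf P,\ \mathbf Q-\mathbf Q',\ \mathbf P+\mathbf P'$. The
matrix is
\[
\begin{pmatrix}A&i/2&0&i/2\\-i/2&B&-i/2&0\\0&i/2&a&0\\-i/2&0&0&b\end{pmatrix}.
\]
After scaling its diagonal to one, each row has at most two other non-zero
entries, each of modulus at most $1/2$. So it is positive semidefinite, and
$G$ belongs to a two-mode state $\Gamma$.

The complex conjugate state $\bar\rho$ has Wigner function
$W_\rho(y_1,-y_2)$. Hence the partial trace
$\tau=(2\pi)^{-1}\Tr_2(\Gamma(\mathbf 1\otimes\bar\rho))$ is a positive
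operator with
\[
W_\tau(y)=\int G(y,y')W_{\bar\rho}(y')\,dy'=V(y)\gamma(y-z).
\]
The claim follows from (\ref{moyal}), since $\Tr(\tau^2)\le(\Tr\,\tau)^2$ and
$\Tr\,\tau=\int W_\tau$.
\end{proof}

\begin{proposition}\label{scale}
For $\rho\in\mathcal Q_N$ and $0<t\le1$, with $C$ independent of $N$,
\[
I(t):=\iint\frac{(p_t')^2}{q}\le\frac Ct .
\]
\end{proposition}

\begin{proof}
We show that an interval $J$ of phases of length $\sqrt t$ contributes at
most $Ct^{-1/2}$. By rotating the state we may take
$J=[-\sqrt t/2,\sqrt t/2]$. Put
\[
V=W_\rho*(g_{t/4}\otimes g_1),\qquad\gamma=g_1\otimes g_{4/t},\qquad
\tilde\gamma=g_2\otimes g_{8/t},
\]
and $V_z=V\gamma(\cdot-z)$, $m=V*\tilde\gamma$. Lemma \ref{window} applies to
$V$ and $\tilde\gamma$. It shows that $m$ is a strictly positive probability
density. Since $(1+|y_1|+\sqrt t\,|y_2|)\gamma(y)\le C\tilde\gamma(y)$, it
also gives
\begin{equation}\label{pieces}
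\|V_z\|_2+\|(y_1-z_1)V_z\|_2+\sqrt t\,\|(y_2-z_2)V_z\|_2\le Cm(z).
\end{equation}

For $\phi\in J$ we have $RV=p*g_v$, where
$v=\frac t4\cos^2\phi+\sin^2\phi\le t/2$. Let $u=t-v\in[t/2,t]$ and
$F_z=g_u*RV_z$. Then $p_t'=\int F_z'\,dz$.

For a Schwartz function $U$, the Fourier transform of $RU(\cdot,\phi)$ at $r$
is that of $U$ at $re_\phi$. Moreover
$(r^2+u^2r^4)e^{-ur^2}\le Ct^{-1/2}|r|$. Plancherel's formula in polar
coordinates therefore yields
\begin{equation}\label{plancherel}
\int_J\left(\|g_u'*RU\|_2^2+\|ug_u''*RU\|_2^2\right)d\phi
\le Ct^{-1/2}\|U\|_2^2 .
\end{equation}
Write $x_z=x-z\cdot e_\phi$. Integration by parts gives
$\|x_zF_z'\|_2=\|(x_zF_z)'\|_2$, and from $xg_u=-ug_u'$ we get
\[
x_zF_z=\cos\phi\;g_u*R\big((y_1-z_1)V_z\big)
+\sin\phi\;g_u*R\big((y_2-z_2)V_z\big)-ug_u'*RV_z .
\]
As $|\sin\phi|\le\sqrt t$, (\ref{pieces}) and (\ref{plancherel}) imply
\begin{equation}\label{onepiece}
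\int_J\int\frac{(F_z')^2}{\kappa(x_z)}\,dx\,d\phi\le Ct^{-1/2}m(z)^2 .
\end{equation}

It remains to add up the pieces. For $\phi\in J$ we have $Rm=p*g_w$ with
$w=v+2\cos^2\phi+\frac8t\sin^2\phi\le5$. By (\ref{cauchy}),
\[
\int m(z)\kappa(x_z)\,dz=p*g_w*\kappa\le12q .
\]
The Cauchy--Schwarz inequality in $z$ now gives
\[
\frac{(p_t')^2}q\le12\int\frac{(F_z')^2}{m(z)\kappa(x_z)}\,dz .
\]
Integrate over $\R\times J$, and use (\ref{onepiece}) and $\int m=1$.
\end{proof}

We can treat imperfect detectors at the same time. With efficiency $\eta$ one
observes $\sqrt\eta X+\sqrt{(1-\eta)/2}\,Z$, where $Z$ is an independent
standard normal variable \cite{GG}. Denote the density of these data by
$p_\rho^\eta$.

\begin{theorem}\label{uniform}
For every $\rho\in\mathcal Q_N$,
\[
\iint\frac{p_\rho^2}{p_{\rho^{\rm cl}}}\le C\log N .
\]
For every state $\rho$, without restriction on the photon number, and
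$\frac12\le\eta<1$,
\[
\iint\frac{(p^\eta_\rho)^2}{p^\eta_{\rho^{\rm cl}}}\le C\log\frac1{1-\eta}.
\]
\end{theorem}

\begin{proof}
Let $\rho\in\mathcal Q_N$ and $E(t)=\iint p_t^2/q$. The second moment of
$p(\cdot,\phi)$ is at most $2N+1$, so (\ref{cauchy}) gives
\begin{equation}\label{qlower}
1/q\le CN(1+x^2).
\end{equation}
From $|\kappa'|\le\kappa$ and $|\kappa''|\le2\kappa$ we obtain
$|(1/q)'|\le1/q$ and $|(1/q)''|\le4/q$. Since $p_t$ and its derivatives have
Gaussian tails, we may use $\partial_tp_t=\frac12p_t''$ and integrate by
parts:
\[
-\frac{dE}{dt}=I(t)-\frac12\iint p_t^2\,(1/q)''\le I(t)+2E(t).
\]
Also $E(1)\le C$, because $g_1\le C\kappa$ implies $p_1\le Cq$. Hence
\begin{equation}\label{gronwall}
E(t)\le e^2\Big(C+\int_t^1I(u)\,du\Big)\le C\log\frac2t,\qquad0<t\le1 .
\end{equation}

For very small $t$ we use a crude bound on $I$. A unit vector
$f\in\mathcal H_N$ has $\|f\|_\infty^2\le2\|f'\|_2\le C\sqrt N$ and
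$\int(1+x^2)|f'|^2\le CN^2$. Therefore
$\int(1+x^2)(p')^2dx\le CN^{5/2}$ for pure states in $\mathcal Q_N$, and by
convexity for mixed ones. Together with $(p_t')^2\le(p')^2*g_t$ and
(\ref{qlower}) this gives $I(t)\le CN^4$. By Proposition \ref{scale},
\[
\int_0^1I(u)\,du\le C\int_0^1\min(N^4,1/u)\,du\le C\log N .
\]
Let $t\to0$ in the first inequality of (\ref{gronwall}). Fatou's lemma and
$p_{\rho^{\rm cl}}\ge q/4$ prove the first assertion.

Any state is a trace norm limit of states in the sieves, and along such a
sequence $p_t$ and $q$ converge pointwise. By Fatou's lemma the bound
$E(t)\le C\log(2/t)$ holds for all states. After division of the observation
by $\sqrt\eta$, the two noisy densities become $p_t$ and
$q*g_{1+t}\ge q/6$, with $t=(1-\eta)/(2\eta)$. This proves the second
assertion.
\end{proof}

\begin{corollary}\label{consequences}
Let $\nu$ be uniform on $[0,\pi)$ and $\rho\in\mathcal Q_N$. Then
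\[
\mathcal K_\nu(\rho)\le\log\log N+C .
\]
A test of the classical model which uses $n$ independent observations and has
power at least $1/2$ at $\rho$ has size at least $\frac14(C\log N)^{-n}$.
Furthermore, for every Borel function $w\geq0$,
\[
\iint w\,p_\rho\le C\sqrt{\log N}\,
\sup_{z\in\R^2}\Big(\int_0^\pi w(z\cdot e_\phi,\phi)^2\,d\phi\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Jensen's inequality. The others follow from the
Cauchy--Schwarz inequality, since the integral in Theorem \ref{uniform} is
multiplicative over independent observations and $\rho^{\rm cl}$ belongs to
the classical model.
\end{proof}

\section{Finitely many phases}

We now show that Proposition \ref{easy}(i) is sharp, and that the bound on
$\mathcal K_\nu$ in (ii) has the right order.

\begin{definition}
Borel sets $A_1,\dots,A_k\subset\R$ are {\rm non-concurrent} for the phases
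$\phi_1,\dots,\phi_k$ if no $z\in\R^2$ satisfies $z\cdot e_{\phi_a}\in A_a$
for three values of $a$.
\end{definition}

For such sets, and equally likely phases, the event
$\bigcup_a\{\Phi=\phi_a,\ X\in A_a\}$ has probability at most $2/k$
throughout the classical model.

\begin{theorem}\label{anyphases}
Let $\phi_1,\dots,\phi_k\in[0,\pi)$ be distinct, $k\ge3$, and let
$\epsilon>0$. There are non-concurrent sets $A_a$ and a pure state in which
$\mathbf X_{\phi_a}\in A_a$ has probability at least $1-\epsilon$ for each
$a$. Consequently, if $\nu$ is uniform on these phases,
\[
\sup_\rho\mathcal K_\nu(\rho)=\log\frac k2,\qquad
\sup_\rho\mathcal T_\nu(\rho)=1-\frac2k .
\]
\end{theorem}

\begin{proof}
We first recall a standard fact. Given $r$ and $\epsilon'>0$ there is a
$\delta>0$ with the following property. If $r$ unitaries $\mathbf U_j$ on
$L_2(\R)$ have commutators of norm less than $\delta$, then
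$\|\mathbf U_j\psi-\zeta_j\psi\|<\epsilon'$ for all $j$, for some unit vector
$\psi$ and numbers $\zeta_j$ of modulus one. Otherwise, take counterexamples
with $\delta\to0$. They define commuting unitaries in the $C^*$-algebra of
bounded operator sequences modulo null sequences. Let $\zeta_j$ be their
values under a character of the algebra they generate. The character
annihilates $\sum_j(\mathbf U_j-\zeta_j)^*(\mathbf U_j-\zeta_j)$, although
this operator is at least $\epsilon'^2$ for every counterexample. This is a
contradiction.

For each triple $a<b<c$ choose vectors $v,w$ such that $v,w,v+w$ are
multiples of $e_{\phi_a},e_{\phi_b},e_{\phi_c}$ and $|\omega(v,w)|=2\pi$.
Multiply both by a number $\lambda$ whose square is an odd integer. By
(\ref{weyl}) we then have
\begin{equation}\label{sign}
\mathbf U(v)\mathbf U(w)=\mathbf U(w)\mathbf U(v)=-\mathbf U(v+w).
\end{equation}
Choose these factors one triple at a time, so that the new operators
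$\mathbf U(v),\mathbf U(w)$ commute up to $\delta$ with those of the earlier
triples. This requires $|e^{i\lambda\theta}-1|<\delta$ for finitely many real
$\theta$. By Dirichlet's approximation theorem it holds on intervals of a
fixed length arbitrarily far out. The gaps between the numbers $\sqrt{2m+1}$
tend to zero, so the choice is possible.

We obtain a common approximate eigenvector $\psi$ of these $2\binom k3$
operators, with numbers $\zeta_v,\zeta_w$ for each triple. Put
$\zeta_{v+w}=-\zeta_v\zeta_w$. By (\ref{sign}),
$\|\mathbf U(u)\psi-\zeta_u\psi\|\le2\epsilon'$ for $u=v,w,v+w$. Each triple
containing $a$ supplies one such vector $u=re_{\phi_a}$. Let $A_a$ be the set
of $x$ with $|e^{irx}-\zeta_u|<1/2$ for all of them. By Chebyshev's
inequality its complement has probability at most $16k^2\epsilon'^2$, which
we may take to be less than $\epsilon$.

If $z$ satisfied the conditions of three phases, then for their triple
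$e^{iz\cdot(v+w)}$ would be within $1$ of $\zeta_v\zeta_w$ and within $1/2$
of $-\zeta_v\zeta_w$. This is impossible. The last assertion follows from
(\ref{test}) and Proposition \ref{easy}.
\end{proof}

This construction spends a new scale on each triple and is very wasteful of
photons. To be economical we need one grid which serves all triples. Its
peaks will be indexed by algebraic integers, and three of them will fail to
be concurrent because, modulo $2$, they lie on a parabola. Let
\[
D=5\cdot13\cdot17\cdot29\cdot37\cdot41\cdot53\cdot73\equiv5\pmod8 .
\]
By the Golod--Shafarevich theorem, a real quadratic field with at least eight
ramified primes has an infinite Hilbert $2$-class field tower
\cite{Roquette}. Refining the tower into quadratic steps, we find for each
$d=2,4,8,\dots$ a totally real field of degree $d$ which is unramified over
$\mathbb Q(\sqrt D)$. We identify an element $\xi$ with the vector
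$(\xi_1,\dots,\xi_d)$ of its real embeddings, so that the ring of integers
$\OO$ is a lattice in $\R^d$. Let $\OO^*$ be the dual lattice. We shall use
three properties.
\begin{itemize}
\item[(a)] If $0\ne\xi\in\OO$ then $\prod_j|\xi_j|\ge1$. Hence
$\max_j|\xi_j|\ge1$ and $|\xi|\ge\sqrt d$.
\item[(b)] $\OO\subset\OO^*\subset D^{-1}\OO$, because the different is
generated by $\sqrt D$. In particular $\OO^*$ has covolume at most one.
\item[(c)] $\OO/2\OO$ is a product of fields with at least four elements
each, because $2$ is inert in $\mathbb Q(\sqrt D)$ and unramified above it.
\end{itemize}
By (a), a half-open cube of side $1/(2D)$ contains at most one point of
$(2D)^{-1}\OO$. So for even functions $0\le f_j\le1$ which decrease on
$[0,\infty)$,
\begin{equation}\label{count}
\sum_{y\in(2D)^{-1}\OO}\ \prod_{j=1}^df_j(y_j)\le
\prod_{j=1}^d\Big(2+2D\int f_j\Big).
\end{equation}

\begin{lemma}\label{slopes}
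If $k\geq3$ and $d\ge9\log_2k$, there is a set $S\subset\OO$ of $k$ elements,
each with $|s|^2\le D^2d$, such that
\[
(s-s')(s-s'')(s'-s'')\notin2\OO
\]
for all distinct $s,s',s''\in S$.
\end{lemma}

\begin{proof}
Three independent uniform elements of a field with $r\ge4$ elements fail to
be distinct with probability $(3r-2)/r^2\le r^{-1/3}$. By (c), for three
independent uniform elements of $\OO/2\OO$ the displayed product vanishes
with probability at most $2^{-d/3}$. Since $\binom k32^{-d/3}<1$, there are
$k$ residue classes with the required property.

By Banaszczyk's transference theorem \cite{Banaszczyk}, the covering radius
of a lattice in $\R^d$, multiplied by the length of the shortest non-zero
dual vector, is at most $d/2$. For $\OO$ this length is at least $\sqrt d/D$,
by (a) and (b). Thus $2\OO$ has covering radius at most $D\sqrt d$, and every
class has a representative of at most that length.
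\end{proof}

For $s\in S$ define $\phi_s\in(0,\pi/2]$ by $\cot\phi_s=s_1^2$. These phases
are distinct, since $s\not\equiv s'$ modulo $2$ excludes $s=\pm s'$. Put
\[
\ell_s=\sqrt{2\pi}\sin\phi_s,\qquad w_j=1+s_j^2,\qquad
\|y\|_s^2=\sum_{j\ge2}y_j^2/w_j^2 .
\]
We have $1+s_j^4\le w_j^2$. From this and the inequality of the arithmetic
and geometric means,
\begin{equation}\label{weights}
1/\sin\phi_s\le w_1,\qquad\prod_{j=1}^dw_j\le(1+D^2)^d .
\end{equation}
Our state will be a regularization of the measure on the real line
\[
\Psi=\sum_{\xi\in\OO}e^{-\pi(\xi_2^2+\dots+\xi_d^2)}\,
\delta_{\sqrt{2\pi}\,\xi_1},
\]
which is a tempered distribution by (\ref{count}). At each of the phases
$\phi_s$ it is again a sum of point masses.

\begin{lemma}\label{revival}
For $s\in S$ there are coefficients $b_y$ with $|b_y|\le e^{-\pi\|y\|_s^2}$
such that
\[
e^{-i\phi_s\mathbf N}\Psi=\sum_{y\in\OO^*+s/2}b_y\,\delta_{\ell_sy_1}.
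\]
\end{lemma}

\begin{proof}
Up to a constant of modulus one, the kernel of $e^{-i\phi\mathbf N}$ is
\[
(2\pi\sin\phi)^{-1/2}
\exp\Big(\frac i2(x^2+u^2)\cot\phi-\frac{ixu}{\sin\phi}\Big).
\]
For $\alpha\in\OO$ the elementary symmetric functions of the $\alpha_j$ are
integers, so
$\sum_j\alpha_j^2\equiv(\sum_j\alpha_j)^2\equiv\sum_j\alpha_j$ modulo $2$.
With $\alpha=s\xi$ this gives
\[
e^{i\pi s_1^2\xi_1^2}=e^{i\pi s\cdot\xi}\prod_{j\ge2}e^{-i\pi s_j^2\xi_j^2}.
\]
Hence, up to a smooth factor of modulus one, $e^{-i\phi_s\mathbf N}\Psi$
equals
\[
(2\pi\sin\phi_s)^{-1/2}\sum_{\xi\in\OO}e^{2\pi i\,\xi\cdot s/2}\,
e^{-2\pi i\xi_1x/\ell_s}\prod_{j\ge2}e^{-\pi(1+is_j^2)\xi_j^2}.
\]
Pair this with a Schwartz function of $x$ and apply Poisson summation in
$\R^d$. The distribution is seen to be
\[
\sqrt{\sin\phi_s}\;\mathrm{covol}(\OO^*)\sum_{y\in\OO^*+s/2}
\delta_{\ell_sy_1}\prod_{j\ge2}(1+is_j^2)^{-1/2}e^{-\pi y_j^2/(1+is_j^2)} .
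\]
The bound follows from (b) and $1+s_j^4\le w_j^2$.
\end{proof}

\begin{theorem}\label{polynomial}
There is an absolute constant $C$ such that for every $k\ge3$ there are $k$
distinct phases $\phi_a$, non-concurrent sets $A_a$, and a pure state with at
most $k^C$ photons in which $\mathbf X_{\phi_a}\in A_a$ has probability at
least $1-1/k$ for each $a$.
\end{theorem}

\begin{proof}
Let $d$ be the least power of two with $d\ge9\log_2k$, and take $S$ and the
phases $\phi_s$ as above. Let $M$ be a large absolute constant and put
\[
\sigma=e^{-Md},\qquad\tanh\beta=\sigma^2,\qquad\theta=1/\cosh\beta\ge1/2,
\qquad C_0=5D(1+D^2).
\]
By Mehler's formula, a positive multiple $\mathbf E$ of $e^{-\beta\mathbf N}$
acts as
\[
\mathbf E\delta_u=e^{-\sigma^2u^2/2}\,h(\cdot-\theta u),\qquad
h(x)=(\pi\sigma^2)^{-1/4}e^{-x^2/(2\sigma^2)},
\]
where $\|h\|_2=1$. Let $\chi=\mathbf E\Psi$. The series converges absolutely
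in $L_2$ by (\ref{count}). Its terms are positive and one of them is $h$, so
$\|\chi\|_2\ge1$. Call $y\in\OO^*+s/2$ {\it good} if $\|y\|_s^2\le M^2d$, and
set
\[
A_s=\{x:\ |x-\theta\ell_sy_1|\le\sqrt\sigma\ \text{ for some good }y\}.
\]

{\it The sets are non-concurrent.} Suppose that $z\cdot e_{\phi_s}\in A_s$
for three elements $s=s^{(a)}$, $a=1,2,3$, with good points $y^{(a)}$ and
weights $w_j^{(a)}$. Let $\Delta$ be the determinant with rows
\[
\big(1,\ (s^{(a)})^2,\ 2Dy^{(a)}\big),\qquad a=1,2,3 .
\]
By (b), and because $D$ is odd, $2Dy^{(a)}\in s^{(a)}+2\OO$. So
$\Delta\in\OO$, and modulo $2\OO$ it is a Vandermonde determinant. By Lemma
\ref{slopes} it is not zero, and therefore $\prod_j|\Delta_j|\ge1$.

Put $\Omega_j=w_j^{(1)}w_j^{(2)}w_j^{(3)}$. Expansion along the last column
gives
\[
|\Delta_j|\le2D\,\Omega_j\,r_j,\qquad r_j=\sum_{a}|y_j^{(a)}|/w_j^{(a)} .
\]
Since the points are good, $\sum_{j\ge2}r_j\le3Md\le6M(d-1)$, and hence
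$\prod_{j\ge2}r_j\le(6M)^{d-1}$. For $j=1$ we can do better. As
$z\cdot e_{\phi_s}=\sin\phi_s\,(s_1^2z_1+z_2)$, our assumption and
(\ref{weights}) give
\[
\Big|y_1^{(a)}-\frac{(s_1^{(a)})^2z_1+z_2}{\theta\sqrt{2\pi}}\Big|
\le w_1^{(a)}\sqrt\sigma .
\]
Subtracting a combination of the first two columns from the third, we find
$|\Delta_1|\le6D\,\Omega_1\sqrt\sigma$. Altogether, by (\ref{weights}),
\[
1\le\prod_j|\Delta_j|\le\big(12DM(1+D^2)^3e^{-M/2}\big)^d ,
\]
which is false for large $M$.

{\it The sets carry the state.} The operators $\mathbf E$ and
$e^{-i\phi\mathbf N}$ commute on tempered distributions, both being diagonal
in the Hermite basis. By Lemma \ref{revival},
\[
e^{-i\phi_s\mathbf N}\chi=\sum_{y\in\OO^*+s/2}b_y\,
e^{-\sigma^2\ell_s^2y_1^2/2}\,h(\cdot-\theta\ell_sy_1).
\]
From (\ref{count}) and (\ref{weights}),
\[
\sum_{y\in\OO^*+s/2}e^{-\pi\|y\|_s^2/2}\,e^{-\sigma^2\ell_s^2y_1^2/2}
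\le\sigma^{-1}\prod_j5Dw_j\le C_0^d/\sigma .
\]
If $y$ is not good then $|b_y|\le e^{-\pi M^2d/2}e^{-\pi\|y\|_s^2/2}$. If $y$
is good, the part of $h(\cdot-\theta\ell_sy_1)$ outside $A_s$ has norm at
most $e^{-1/(2\sigma)}$. Thus, for $M$ large enough independently of $d$,
\begin{equation}\label{leak}
\|1_{\R\setminus A_s}\,e^{-i\phi_s\mathbf N}\chi\|_2\le
C_0^de^{Md}\big(e^{-\pi M^2d/2}+e^{-e^{Md}/2}\big)\le e^{-d}.
\end{equation}

{\it The number of photons.} We have
$\|\mathbf N^{1/2}h(\cdot-\theta u)\|_2^2\le u^2+\sigma^{-2}$, and so
$\|\mathbf N^{1/2}\mathbf E\delta_u\|_2\le2\sigma^{-1}e^{-\sigma^2u^2/4}$.
Summing with (\ref{count}) gives
$\|\mathbf N^{1/2}\chi\|_2\le2C_0^d\sigma^{-2}$. Take
$N=\lceil\sigma^{-6}\rceil$. The component of $\chi$ orthogonal to
$\mathcal H_N$ has norm at most $2C_0^d\sigma\le e^{-d}$. Let $\psi$ be the
normalized projection of $\chi$ on $\mathcal H_N$. By (\ref{leak}), in the
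state $\psi$ the probability of $\mathbf X_{\phi_s}\notin A_s$ is at most
\[
\Big(\frac{2e^{-d}}{1-e^{-d}}\Big)^2\le\frac1k .
\]
Finally $d<18\log_2k$, so $N\le2e^{6Md}\le k^C$.
\end{proof}

\begin{corollary}
For all sufficiently large $N$,
\[
c\log N\le\sup_\nu\sup_{\rho\in\mathcal Q_N}\mathcal K_\nu(\rho)
\le\tfrac12\log N+C .
\]
Let $0<\alpha\le1/2$, and consider the least $N$ for which one observation
can reject the classical model at level $\alpha$, with power at least $1/2$
at some state in $\mathcal Q_N$. Under the best design it lies between
$c\alpha^{-2}$ and $\alpha^{-C}$. Under the uniform design on $[0,\pi)$ it is
at least $e^{c/\alpha}$, if it is finite at all.
\end{corollary}

\begin{proof}
For the first lower bound apply Theorem \ref{polynomial} with
$k=\lfloor N^{1/C}\rfloor$ and use (\ref{test}). For the test take
$k=\lceil2/\alpha\rceil$. The remaining bounds follow from Proposition
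\ref{easy}(ii) and Corollary \ref{consequences}.
\end{proof}

\vspace{4mm}

\noindent{\bf Concluding Remarks.}
For the uniform design we have no matching lower bound. We do not know
whether $\mathcal K_\nu(\rho)$ is in fact bounded over all states. Our proof
pays a constant for each dyadic scale, and an improvement would have to show
that one state cannot use all the scales at once.

The exponent in Theorem \ref{polynomial} is enormous, so the theorem settles
an order of growth and is not a proposal for an experiment. The best exponent
is at least $2$. It would be useful to know whether equally spaced phases, as
commonly used in the laboratory, also allow a polynomial number of photons.

Finally, the first bound of Theorem \ref{uniform} holds for any design with a
bounded density, at the price of that bound as a factor. Spreading the
recorded phase smoothly over a fixed small interval around each of $k$
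settings thus brings back the rate $\log\log N$. Which singular designs lie
between the two regimes?

\end{document}
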